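# Peer Solutions as Stable Models: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertossi and Bravo state that, for ref-acyclic constraints, the null-based solutions for a peer in a peer data exchange system are exactly the instances given by the stable models of a certain disjunctive program. We show that both inclusions fail for that program. We then give a short proof of the same correspondence for a different program, whose rules depend only on the schema and whose facts include a successor relation on the finite domain. The semantics is unchanged. All universal and referential constraints and both kinds of trust are allowed, and ref-acyclicity is not needed. Finally, we prove the original program correct in a restricted case: the constraints are Horn and do not use *IsNotNull*, no predicate that can hold a null lies on a dependency cycle, and the chase is read as a Datalog closure.

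*Keywords:* peer data exchange, database repairs, null values, answer set programs.

## 1 Introduction

In a *peer data exchange system* (PDES), each peer keeps a relational database and is tied to its neighbors by *data exchange constraints* (DECs). To answer a query, a peer collects data from its neighbors and repairs the combined instance, leaving untouched the data it trusts more than its own. The minimal repairs, restricted to the peer's schema, are its *solutions*.

This semantics is due to Bertossi and Bravo (2017), cited below as BB. Their central result, Proposition 6.1, asserts that

$$\mathit{Sol}(\mathtt P,\mathfrak D)=\{D_M \mid M\text{ is a stable model of }\Pi(\mathtt P,D)\}. \tag{1}$$

Here $D$ is the combined instance, $\Pi(\mathtt P,D)$ is their *solution program*, and $D_M$ is the instance read off $M$. The hypothesis is *ref-acyclicity*: no dependency cycle passes through an existential constraint. This hypothesis is not sufficient.

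**Example 1.1.** A single peer has the instance $D=\{\mathit{Member}(a),\mathit{Staff}(a),\mathit{Office}(a,b)\}$ and the following constraints, with universal quantifiers left implicit:

$$\begin{aligned}
\mathit{Staff}(x)&\to\exists y\,\mathit{Office}(x,y),\\
\mathit{Member}(x)&\to \mathit{Staff}(x)\vee \mathit{Guest}(x),\\
\mathit{Guest}(x)\wedge \mathit{Office}(x,y)&\to\mathbf{false}.
\end{aligned}$$

There are no dependency cycles. Since $D$ is consistent, it is the only solution. Nevertheless, the program has a stable model in which three updates justify one another. The office is deleted because $a$ becomes a guest, $a$ becomes a guest because $a$ leaves the staff, and $a$ leaves the staff because the office is deleted. We verify this in Example 4.1. □

Thus (1) cannot be proved for the program as printed. Either the program or the hypothesis has to change, and we treat both options.

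Our main result, Theorem 3.1, changes the program. It keeps BB's semantics, including their standing assumption that the graph of peers is acyclic, and it drops ref-acyclicity. The proof has two short steps. First, being a solution is a universal second-order property over a small finite domain. Second, the saturation technique of Eiter and Gottlob (1995) turns that property into a program. We prove both steps in full. They replace the four lemmas and two propositions of BB's argument, and need no analysis of how updates interact.

Theorem 4.1 keeps the original program and strengthens the hypothesis. The main result does not depend on it.

Section 2 recalls the semantics. Section 3 presents the new program. Section 4 describes what the original program computes, where it fails, and a case where it is correct. Sections 5 and 6 contain related work and conclusions. The proofs are in the Appendix.

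## 2 The Setting

Fix a peer $\mathtt P$ and let $\Sigma$ be its finite set of DECs, local constraints included. An *instance* is a finite set of ground atoms over the predicates of $\mathtt P$ and its neighbors. It may contain the constant $\mathit{null}$.

A DEC has the form $\forall\bar x(\beta\to\chi)$, where $\beta$ is a non-empty conjunction of database atoms containing all of $\bar x$.

- In a *universal* DEC (UDEC), $\chi$ is a conjunction of disjunctions of database and built-in atoms.
- In a *referential* DEC (RDEC), $\chi$ is an existentially quantified conjunction of such atoms, possibly with further built-in disjuncts. Each existential variable occurs in a database atom.

A variable is *relevant* if it occurs at least twice, not counting quantifiers and null tests. To evaluate a DEC, one adds a disjunct $\mathit{IsNull}(v)$ to $\chi$ for each relevant universal variable $v$, and requires relevant existential variables to be non-null. The result is read classically, with $\mathit{null}$ as an ordinary constant. An instance is *consistent* if it satisfies $\Sigma$ in this sense. The empty instance is always consistent.

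Fix an instance $D$. Let $U$ consist of $\mathit{null}$ and the constants of $D$ and $\Sigma$. Every variable of a DEC occurs in a database atom, so consistency of an instance over $U$ can be evaluated with quantifiers ranging over $U$.

The *chase* $C$ is the limit of

$$C_0=D,\qquad C_{s+1}=C_s\cup\Gamma(C_s). \tag{2}$$

The set $\Gamma(I)$ collects the database atoms in the consequents of the ground DECs violated by $I$, subject to their built-in conditions and with $\mathit{null}$ for existential variables. DECs with an existential variable in a join or built-in are skipped (BB, Definition 5.1 and Remark 5.1(b)).

BB's Remark 5.1(c) also offers a *Datalog reading*, in which a DEC fires even if its consequent already holds. The two readings can differ. Theorem 3.1 holds for each, because it uses only that $\Gamma$ is first-order definable over $U$, by formulas depending on $\Sigma$ alone.

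For atoms with the same predicate, write $A\sqsubseteq A'$ if $A$ results from $A'$ by replacing zero or more arguments by $\mathit{null}$. Write $A\sqsubset A'$ if also $A\ne A'$. For an instance $J$, put $\Delta_J=(J\setminus D)\cup(D\setminus J)$.

**Definition 2.1** (BB, Definitions 3.1 and 5.3).

(a) $K\preceq J$ if for every $A\in\Delta_K\setminus\Delta_J$ there is $A'\in\Delta_J\setminus\Delta_K$ with $A\sqsubset A'$.

(b) $K\le J$ if $J\not\subseteq C$ or $K\preceq J$. Further, $K<J$ if $K\le J$ and not $J\le K$.

(c) A predicate is *frozen* if it belongs to a neighbor that $\mathtt P$ trusts more than itself. An instance *respects trust* if it agrees with $D$ on the frozen predicates.

(d) $J$ is a *neighborhood solution* if it is consistent, respects trust, and there is no consistent $K<J$. □

The set $\mathit{Sol}(\mathtt P,\mathfrak D)$, for an instance $\mathfrak D$ of the whole system, is defined by recursion along the acyclic graph of peers. Take for $D$ the union of $\mathtt P$'s own instance and its neighbors' *cores*, that is, the intersections of their solutions. Then restrict the neighborhood solutions to $\mathtt P$'s schema. A neighbor without solutions sends a built-in flag that disables the DECs involving it.

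A *stable model* of a program is a set $M$ of ground atoms that is a minimal model of the reduct by $M$ (Gelfond and Lifschitz 1991). The reduct discards the ground rules containing some $\mathit{not}\ A$ with $A\in M$, and erases the remaining negative literals. As in BB, $D_M$ consists of the atoms $R(\bar a)$ over $\mathtt P$'s schema such that $R\_(\bar a,\mathbf t^{\star\star})\in M$.

## 3 An Answer Set Program for the Solutions

### 3.1 A sentence for solutions

Order $U$ by relations $\mathit{first}$, $\mathit{succ}$ and $\mathit{last}$, adding a dummy constant if $|U|=1$. For each database predicate $R$, let $R$ itself denote its extension in $D$. Introduce copies $J_R$ and $K_R$ for a candidate $J$ and a competitor $K$.

A further predicate $T_R(\bar s,\bar x)$ records stage $\bar s$ of the chase. If there are $p$ database predicates, of arity at most $r$, we index the stages by $U^{p+r}$ in lexicographic order. There are more stages than ground atoms over $U$, so the last stage is $C$.

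Let $\mathit{Run}(T)$ be the first-order sentence stating (2): the first stage is $D$, and each later stage is the preceding one together with its image under $\Gamma$. Exactly one $T$ satisfies it.

Consistency and respect for trust are first-order conditions, which we write $\mathit{Cons}$ and $\mathit{Trust}$. So is $K\preceq J$. With $\delta^J_R(\bar x)$ abbreviating $\neg(J_R(\bar x)\leftrightarrow R(\bar x))$, it reads

$$\bigwedge_R\forall\bar x\Big(\delta^K_R(\bar x)\wedge\neg\delta^J_R(\bar x)\to\exists\bar y\big(\bar x\sqsubset\bar y\wedge\delta^J_R(\bar y)\wedge\neg\delta^K_R(\bar y)\big)\Big),$$

where $\bar x\sqsubset\bar y$ stands for $\bigwedge_i(x_i=\mathit{null}\vee x_i=y_i)\wedge\bigvee_i x_i\ne y_i$. Reading $C$ as the last stage of $T$ therefore makes $K<J$ first-order too.

Let $\Phi(J,K,T)$ be the negation normal form of

$$\mathit{Run}(T)\ \to\ \mathit{Cons}(J)\wedge\mathit{Trust}(J)\wedge\neg\big(\mathit{Cons}(K)\wedge K<J\big).$$

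Definition 2.1 ranges over instances with arbitrary constants. The next lemma says that $U$ suffices.

**Lemma 3.1.** $J$ is a neighborhood solution iff $J$ is an instance over $U$ and $\Phi(J,K,T)$ holds for all $K,T$ over $U$. □

### 3.2 The program

**Definition 3.1.** The program $\Pi^\ast(\mathtt P,D)$ consists of the following. Each rule body implicitly contains $\mathit{dom}(v)$ for every variable $v$ of the rule.

1. *Facts:* the atoms of $D$, the atoms $\mathit{dom}(c)$ for $c\in U$, and the order relations.

2. *Choice rules:* for each $X$ among the $J_R$, $K_R$ and $T_R$,
$$X\_(\bar x,\mathbf t)\vee X\_(\bar x,\mathbf f)\leftarrow.$$

3. *Evaluation rules:* for each subformula $\varphi$ of $\Phi$, the rules in the table. The atom $h_\varphi$ has the free variables of $\varphi$ as arguments, and $g_\varphi(y)$ has these and $y$.

| $\varphi$ | Rules |
|---|---|
| $X(\bar u)$, with $X$ as in item 2 | $h_\varphi\leftarrow X\_(\bar u,\mathbf t)$ |
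| $\neg X(\bar u)$, with $X$ as in item 2 | $h_\varphi\leftarrow X\_(\bar u,\mathbf f)$ |
| any other literal | $h_\varphi\leftarrow\varphi$, writing $\mathit{not}$ for $\neg$ |
| $\alpha\wedge\beta$ | $h_\varphi\leftarrow h_\alpha,h_\beta$ |
| $\alpha\vee\beta$ | $h_\varphi\leftarrow h_\alpha$; $\quad h_\varphi\leftarrow h_\beta$ |
| $\exists y\,\alpha$ | $h_\varphi\leftarrow h_\alpha$ |
| $\forall y\,\alpha$ | $g_\varphi(y)\leftarrow \mathit{first}(y),h_\alpha$; $\quad g_\varphi(y)\leftarrow g_\varphi(z),\mathit{succ}(z,y),h_\alpha$ ($z$ fresh); $\quad h_\varphi\leftarrow g_\varphi(y),\mathit{last}(y)$ |

4. *Output rules:* $R\_(\bar x,\mathbf t^{\star\star})\leftarrow {J_R}\_(\bar x,\mathbf t)$, for each predicate $R$ of $\mathtt P$.

5. *Saturation rules:* for each $X$ among the $K_R$ and $T_R$,
$$X\_(\bar x,\mathbf t)\leftarrow h_\Phi,\qquad X\_(\bar x,\mathbf f)\leftarrow h_\Phi.$$

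6. *The constraint* $\leftarrow\mathit{not}\ h_\Phi$. □

Only the facts depend on the data.

**Theorem 3.1.** Let $\Sigma$ be any finite set of UDECs and RDECs, with any trust relationships, and let $D$ be any instance. The map
$$M\mapsto\{R(\bar a)\mid {J_R}\_(\bar a,\mathbf t)\in M\}$$
is a bijection from the stable models of $\Pi^\ast(\mathtt P,D)$ to the neighborhood solutions. In particular, if the graph of peers is acyclic and $D$ is the union of $\mathtt P$'s instance and its neighbors' cores, then
$$\mathit{Sol}(\mathtt P,\mathfrak D)=\{D_M\mid M\text{ is a stable model of }\Pi^\ast(\mathtt P,D)\}.\qquad\Box$$

## 4 The Original Program Revisited

### 4.1 Its stable models

Throughout Section 4 we assume the following *standard format*, for which the rules of BB's Definition 6.1 are designed:

- The consequent of each UDEC is a single disjunction.
- Each RDEC is $R(\bar x)\to\exists\bar y\,Q(\bar x',\bar y)$, where $\bar x,\bar y$ list distinct variables and $\bar x'\subseteq\bar x$. If it is directed to a more trusted peer, exactly one of $R,Q$ belongs to $\mathtt P$.
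- The constants of $\Sigma$ are non-null and occur in $D$, and no neighbor is flagged as having no solutions.

Over $U$, the set $\Sigma$ amounts to a set of ground *clauses* $B\to H$. An instance satisfies such a clause if it meets $H$ whenever it includes $B$.

A UDEC gives a *universal clause* for each assignment that makes its relevant variables non-null and its built-in disjuncts false. The sets $B$ and $H$ are the database atoms on its two sides. The atoms of $H$ are null-free, since their variables are relevant.

An RDEC gives a *referential clause* $\{R(\bar a)\}\to W$ whenever $\bar a'$ is null-free. Here $W$ consists of all atoms $Q(\bar a',\bar b)$ over $U$. It is upward closed under $\sqsubseteq$ among these atoms, and its least element is $w_0=Q(\bar a',\overline{\mathit{null}})$.

Write $A^{v}$ for the atom $A$ with annotation $v$. In ground form, $\Pi(\mathtt P,D)$ has one *repair rule* for each clause:

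$$\bigvee_{A\in B}A^{\mathbf f}\vee\bigvee_{A\in H}A^{\mathbf t}\ \leftarrow\ \bigwedge_{A\in B}A^{\mathbf t^\star},\ \bigwedge_{A\in H}A^{\mathbf f^\star}\qquad\text{for universal }B\to H, \tag{3}$$

$$A^{\mathbf f}\vee w_0^{\mathbf t}\ \leftarrow\ A^{\mathbf t^\star},\ \mathit{not}\ \mathit{aux}_W\qquad\text{for referential }\{A\}\to W. \tag{4}$$

Atoms with frozen predicates are omitted from these heads. The program also has the facts $D$, the constraints $\leftarrow A^{\mathbf t},A^{\mathbf f}$, and the *defining rules*

$$\begin{gathered}
A^{\mathbf t^\star}\leftarrow A,\qquad A^{\mathbf t^\star}\leftarrow A^{\mathbf t},\qquad A^{\mathbf f^\star}\leftarrow\mathit{not}\ A,\qquad A^{\mathbf f^\star}\leftarrow A^{\mathbf f},\\
\mathit{aux}_W\leftarrow w_0,\ \mathit{not}\ w_0^{\mathbf f},\qquad \mathit{aux}_W\leftarrow w^{\mathbf t^\star},\ \mathit{not}\ w^{\mathbf f}\quad(w\in W\setminus\{w_0\}),\\
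A^{\mathbf t^{\star\star}}\leftarrow A^{\mathbf t^\star},\ \mathit{not}\ A^{\mathbf f}\quad(A\text{ over }\mathtt P\text{'s schema}).
\end{gathered}$$

**Definition 4.1.** Let $J$ be an instance over $U$.

(a) $J$ *covers* $W$ if $J\cap W$ contains an atom that belongs to $D$ or differs from $w_0$.

(b) $\Sigma^J$ consists of the universal clauses and, for each referential clause $\{A\}\to W$ such that $J$ does not cover $W$, the clause $\{A\}\to\{w_0\}\setminus D$.

(c) $J$ is *stable* if it respects trust, satisfies $\Sigma^J$, and no $K$ with $\Delta_K\subsetneq\Delta_J$ satisfies $\Sigma^J$. □

Notice that $J$ satisfies $\Sigma^J$ iff $J$ is consistent.

**Lemma 4.1.** In the standard format, the instances $D_M$ given by the stable models of $\Pi(\mathtt P,D)$ are the restrictions of the stable instances to $\mathtt P$'s schema. □

So the program tests the competitors of $J$ against $\Sigma^J$, whereas the semantics tests them against $\Sigma$. This can go wrong in either direction.

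### 4.2 Failure of both inclusions

The *dependency graph* has an edge from each database predicate in the antecedent of a DEC to each one in its consequent. Ref-acyclicity says that no edge coming from an RDEC lies on a cycle. The next two examples are ref-acyclic, have a single peer, and work under both readings of the chase.

**Example 4.1** (Example 1.1 continued). Since $D$ is consistent and $D<J$ for all $J\ne D$, the only solution is $D$. Take $J=\{\mathit{Member}(a),\mathit{Guest}(a)\}$. It is consistent, and $\Sigma^J$ contains

$$\begin{aligned}
\{\mathit{Staff}(a)\}&\to\{\mathit{Office}(a,\mathit{null})\},\\
\{\mathit{Member}(a)\}&\to\{\mathit{Staff}(a),\mathit{Guest}(a)\},\\
\{\mathit{Guest}(a),\mathit{Office}(a,b)\}&\to\emptyset.
\end{aligned}$$

Let $K$ satisfy $\Sigma^J$, with $\Delta_K\subseteq\Delta_J$. Then $K$ contains $\mathit{Member}(a)$ but not $\mathit{Office}(a,\mathit{null})$. The three clauses force, in turn, $\mathit{Staff}(a)\notin K$, $\mathit{Guest}(a)\in K$ and $\mathit{Office}(a,b)\notin K$. Hence $K=J$. Thus $J$ is stable but is not a solution. □

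The last proof in BB's Appendix B assumes that, when an update of one model is absent from a second model, the rule that produced it must be satisfied there by another update. But that rule's body may be false in the second model. Here, the model for $D$ has no updates at all.

**Example 4.2.** Let $D=\{R(a),S(b)\}$, with the DECs

$$R(x)\to\exists y\,Q(x,y),\qquad Q(x,y)\wedge S(z)\to Q(x,z).$$

The variable $y$ is not relevant in the second DEC, so $C=D\cup\{Q(a,\mathit{null}),Q(a,b)\}$. The instance $J=D\cup\{Q(a,b)\}$ is consistent. The only other instances $K\preceq J$ are $D$ and $D\cup\{Q(a,\mathit{null})\}$, and both are inconsistent. Hence $J$ is a solution.

However, $J$ covers the witnesses required by $R(a)$, so $D$ satisfies $\Sigma^J$. Thus $J$ is not stable. □

### 4.3 The Horn case

Call $C$ *closed* if $B\subseteq C$ implies $H\subseteq C$ for each universal clause, and $A\in C$ implies $w_0\in C$ for each referential clause. Under the Datalog reading, $C$ is always closed.

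**Theorem 4.1.** Assume the standard format, and suppose that:

(a) every UDEC has at most one database atom in its consequent;

(b) $\mathit{IsNotNull}$ does not occur in $\Sigma$;

(c) no predicate that has a null in $D$, or occurs in the consequent of an RDEC, lies on a cycle of the dependency graph (loops included);

(d) $C$ is closed.

Then the stable instances are exactly the neighborhood solutions. Consequently, (1) holds for the original program. □

None of (a)–(d) can simply be omitted. Examples 4.1 and 4.2 show this for (a) and (c), and the next example does so for (b) and (d).

**Example 4.3.** Take $R(x)\to\exists y\,Q(x,y)$ and one more DEC.

For (b), add $Q(x,y)\wedge Q(x,z)\to\mathit{IsNotNull}(y)\vee\mathit{IsNull}(z)$, a constraint of the kind BB use to express primary keys. The instance $D=\{R(a),Q(a,b)\}$ is consistent, yet $\{R(a),Q(a,\mathit{null})\}$ is stable.

For (d), add instead $Q(x,y)\wedge S(y)\to\mathbf{false}$, and let $D=\{R(a),Q(a,b),S(b)\}$. If only violated DECs fire, then $C=D$. The instance $J=\{R(a),Q(a,\mathit{null}),S(b)\}$ is stable, but $\emptyset<J$. □

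## 5 Related Work

BB's program descends from the annotated repair programs of Barceló, Bertossi and Bravo (2003), and from their extensions to SQL nulls (Bravo and Bertossi 2006; Bravo 2007). BB's Appendix A already shows that deletions can justify one another along a cycle of RDECs. Example 1.1 produces the same effect without a cycle, by passing through a disjunction and a denial. We know of no earlier counterexample in the ref-acyclic case.

The programming technique of Section 3.2 is not new. Saturation is due to Eiter and Gottlob (1995). Eiter, Gottlob and Mannila (1997) translate second-order sentences into disjunctive Datalog, using a successor relation, to capture $\Sigma^P_2$. Eiter and Polleres (2006) use saturation to combine guessing and checking programs, and Gebser, Kaminski and Schaub (2011) use it to select preferred answer sets. Theorem 3.1 applies this technique to BB's semantics, by way of Lemma 3.1.

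The relation $\preceq$ is the multiset ordering of Dershowitz and Manna (1979), applied to sets of changes. It has the same shape as the comparison behind globally optimal repairs (Staworko, Chomicki and Marcinkowski 2012). Bienvenu, Bourgaux, Jean and Mazzotta (2026) encode those repairs in answer set programming with quantifiers, by guessing a repair and refuting all improvements. They also note that saturation could be used. Their repairs are subsets of the data, so insertions and the chase play no role there.

Lemma 4.1 and the proof of Theorem 4.1 follow the familiar pattern of reasoning with unfounded sets, one component at a time (Leone, Rullo and Scarcello 1997).

## 6 Conclusions

The solutions for a peer can be specified by a disjunctive program with data-independent rules, without ref-acyclicity. The program of BB does not achieve this under their stated hypothesis, although it does under the conditions of Theorem 4.1.

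The new program has a cost. It needs an ordered domain, and it uses saturation even in easy cases such as pure data import. Where Theorem 4.1 applies, the original program is smaller and may be preferable in practice.

## References

Barceló, P., Bertossi, L. and Bravo, L. 2003. Characterizing and computing semantically correct answers from databases with annotated logic and answer sets. In *Semantics in Databases*, LNCS 2582.

Bertossi, L. and Bravo, L. 2017. Consistency and trust in peer data exchange systems. *Theory and Practice of Logic Programming* 17(2), 148–204. arXiv:1606.01930.

Bienvenu, M., Bourgaux, C., Jean, R. and Mazzotta, G. 2026. Using ASP(Q) to handle inconsistent prioritized data. arXiv:2604.21603.

Bravo, L. 2007. *Handling Inconsistency in Databases and Data Integration Systems.* PhD thesis, Carleton University.

Bravo, L. and Bertossi, L. 2006. Semantically correct query answers in the presence of null values. In *EDBT 2006 Workshops*. arXiv:cs/0604076.

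Dershowitz, N. and Manna, Z. 1979. Proving termination with multiset orderings. *Communications of the ACM* 22(8).

Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: propositional case. *Annals of Mathematics and Artificial Intelligence* 15, 289–323.

Eiter, T., Gottlob, G. and Mannila, H. 1997. Disjunctive Datalog. *ACM Transactions on Database Systems* 22(3).

Eiter, T. and Polleres, A. 2006. Towards automated integration of guess and check programs in answer set programming: a meta-interpreter and applications. *Theory and Practice of Logic Programming* 6. arXiv:cs/0501084.

Gebser, M., Kaminski, R. and Schaub, T. 2011. Complex optimization in answer set programming. *Theory and Practice of Logic Programming* 11. arXiv:1107.5742.

Gelfond, M. and Lifschitz, V. 1991. Classical negation in logic programs and disjunctive databases. *New Generation Computing* 9.

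Leone, N., Rullo, P. and Scarcello, F. 1997. Disjunctive stable models: unfounded sets, fixpoint semantics, and computation. *Information and Computation* 135(2).

Staworko, S., Chomicki, J. and Marcinkowski, J. 2012. Prioritized repairing and consistent query answering in relational databases. *Annals of Mathematics and Artificial Intelligence* 64. arXiv:0908.0464.

## Appendix: Proofs of Results

### A.1 The main result

**Proof of Lemma 3.1.** Exactly one $T$ satisfies $\mathit{Run}$, and its last stage is $C$. Hence the condition in the lemma is Definition 2.1(d) with $J$ and $K$ restricted to instances over $U$. We check that neither restriction loses anything.

If $K<J$, then $J\le K$ fails, so $K\subseteq C$. Thus $K$ is over $U$.

Now let $J$ be a neighborhood solution. If $J\subseteq C$, it is over $U$. Otherwise $\emptyset\le J$. Since $\emptyset$ is consistent, we must also have $J\le\emptyset$, that is, $J\preceq\emptyset$. As $\Delta_\emptyset=D$, this says:

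$$\text{for every }A\in J\setminus D\text{ there is }A'\in J\cap D\text{ with }A\sqsubset A'. \tag{5}$$

So $J$ is again over $U$. □

**Proof of Theorem 3.1.** Built-ins, and predicates defined only by facts, have the same extension in every stable model. We may therefore evaluate their literals in the ground program. Items 1–5 then form a negation-free program $\Pi^+$, and the stable models of $\Pi^\ast$ are the minimal models of $\Pi^+$ that contain $h_\Phi$.

For $J$ over $U$, let $G_J$ contain ${J_R}\_(\bar a,\mathbf t)$ if $R(\bar a)\in J$, and ${J_R}\_(\bar a,\mathbf f)$ otherwise, for all $R$ and all $\bar a$ over $U$. Define $G_Z$ likewise for a pair $Z=(K,T)$. Let $F$ be the set of all ground heads of saturation rules. Let $\mathrm{cl}$ denote closure under the Horn items 1, 3 and 4.

By induction on $\varphi$, an atom $h_\varphi(\bar a)$ belongs to $\mathrm{cl}(G_J\cup G_Z)$ iff $\varphi(\bar a)$ holds for $J,Z$. Each case is the truth condition of the connective. For $\varphi=\forall y\,\alpha$, one uses that $g_\varphi(\bar a,c)$ is derived iff $\alpha$ holds for every $y$ up to $c$. In particular,

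$$h_\Phi\in\mathrm{cl}(G_J\cup G_Z)\iff\Phi(J,Z). \tag{6}$$

Put $M_J=\mathrm{cl}(G_J\cup F)$. This is a model of $\Pi^+$.

(i) *Every stable model is some $M_J$.* It includes some $G_J$ by the choice rules, and it includes $F$ because it contains $h_\Phi$. So it includes $M_J$, and equals $M_J$ by minimality.

(ii) *If $\Phi(J,Z)$ fails for some $Z$, then $M_J$ is not stable.* By (6), the set $\mathrm{cl}(G_J\cup G_Z)\subseteq M_J$ lacks $h_\Phi$, and is therefore a model of $\Pi^+$. So $M_J$ either lacks $h_\Phi$ or is not minimal.

(iii) *If $\Phi(J,Z)$ holds for all $Z$, then $M_J$ is stable.* Let $N\subseteq M_J$ be a model of $\Pi^+$. By the choice rules, $N$ includes $G_J$ and some $G_Z$. By (6), it contains $h_\Phi$. It therefore includes $F$, and $N=M_J$.

By Lemma 3.1, the stable models are exactly the $M_J$ with $J$ a neighborhood solution. The map in the theorem sends $M_J$ to $J$, and $D_{M_J}$ is the restriction of $J$ to $\mathtt P$'s schema. □

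### A.2 The original program

**Proof of Lemma 4.1.** Put $u(J)=\{A^{\mathbf t}\mid A\in J\setminus D\}\cup\{A^{\mathbf f}\mid A\in D\setminus J\}$.

Every atom of a stable model $M$ occurs in the head of a rule whose body is true in $M$. Also, $M$ never contains both $A^{\mathbf t}$ and $A^{\mathbf f}$. So $A^{\mathbf f}\in M$ requires $A^{\mathbf t^\star}\in M$, and hence $A\in D$. Similarly, $A^{\mathbf t}\in M$ requires either $A^{\mathbf f^\star}\in M$, or $A=w_0$ with $\mathit{aux}_W\notin M$. Both give $A\notin D$.

The $\mathbf t$- and $\mathbf f$-atoms of $M$ thus form $u(J)$ for some $J$ that respects trust. The defining rules are non-recursive, so they and the facts determine the rest of $M$. Call the resulting set $M(J)$. It contains $\mathit{aux}_W$ iff $J$ covers $W$, and $D_{M(J)}$ is the restriction of $J$ to $\mathtt P$'s schema.

Fix any $J$ over $U$ that respects trust, and take the reduct by $M(J)$. For $\Delta_K\subseteq\Delta_J$, let $N(K)$ be the closure of $D\cup u(K)$ under the reduced defining rules. Then $N(K)\subseteq M(J)$, with equality iff $K=J$. Any model of the reduct inside $M(J)$ includes the $N(K)$ that has the same $\mathbf t$- and $\mathbf f$-atoms. That $N(K)$ is a model too, since only such atoms occur in heads of repair rules.

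Now $N(K)$ contains $A^{\mathbf t^\star}$ without $A^{\mathbf f}$ iff $A\in K$. It contains $A^{\mathbf f^\star}$ without $A^{\mathbf t}$ iff $A\notin K$. The omitted frozen head atoms are false in it in any case. So $N(K)$ violates (3) iff $K$ violates $B\to H$. Rule (4) survives in the reduct iff $J$ does not cover $W$, and then $N(K)$ violates it iff $A\in K$ and $w_0\notin K\setminus D$.

Hence $N(K)$ is a model of the reduct iff $K$ satisfies $\Sigma^J$. It follows that $M(J)$ is a stable model iff $J$ is stable. □

**Proof of Theorem 4.1.** Order the strongly connected components of the dependency graph so that no edge goes backward. An atom belongs to the component of its predicate. By (a), each clause of $\Sigma^J$ has at most one head atom.

The relation $\preceq$ is antisymmetric, as one sees by taking a $\sqsubseteq$-maximal atom on which two instances differ. So for $J\subseteq C$, we have $K<J$ iff $K\subseteq C$, $K\preceq J$ and $K\neq J$.

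Say that $L$ *dominates* $A$ if $A\sqsubseteq A'$ for some $A'\in L$. We use the following fact about instances over $U$.

(∗) *If $L$ is consistent and dominates every body atom of a clause $B\to H$ of $\Sigma$, then $L$ meets $H$.*

Indeed, a null in $B$ is the value of a non-relevant variable. That variable occurs in no null test: $\mathit{IsNotNull}$ is excluded by (b), and a true $\mathit{IsNull}$ disjunct produces no clause. It therefore occurs only once. Changing the values of such variables gives a clause with the same $H$ and with body inside $L$.

*Stable instances are solutions.* Let $J$ be stable. By (d), $J\cap C$ satisfies $\Sigma^J$, so $J\subseteq C$ by minimality. Suppose that $K<J$ for some consistent $K$. We reach a contradiction in three steps.

*Step 1: $K$ dominates every atom of $J$.* Otherwise, let $V$ be the first component containing an undominated atom of $J$. Let $X$ be the set of undominated atoms of $J\setminus D$ in $V$.

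If some $A\in J\cap D$ in $V$ is undominated, then $A\in\Delta_K\setminus\Delta_J$. So $A\sqsubset A'$ for some $A'\in\Delta_J\setminus\Delta_K$. This $A'$ is undominated, hence outside $K$, and so belongs to $X$. Moreover, $A$ contains a null, so $V$ has no cycle, by (c). Thus $X\ne\emptyset$ in every case, and if $V$ has a cycle, $X$ contains all undominated atoms of $J$ in $V$.

A clause of $\Sigma^J$ with body in $J\setminus X$ and head in $X$ would therefore have a dominated body. By (∗) its head would be dominated, which is impossible. So $J\setminus X$ satisfies $\Sigma^J$, contradicting stability.

*Step 2: $K\cap D\subseteq J$.* Otherwise, let $V$ be the last component meeting $(K\cap D)\setminus J$, and let $X$ be the part of that set in $V$. We show that $J\cup X$ satisfies $\Sigma^J$, again contradicting stability.

Only clauses whose body lies in $J\cup X$ and meets $X$ need checking. By Step 1 and (∗), $K$ contains an atom $w$ of the consequent of the corresponding clause of $\Sigma$.

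- If the clause is universal, $w$ is null-free, so $w\notin\Delta_K\setminus\Delta_J$. Hence $w\in J\cup D$. Since $w$ lies in $V$ or later, $w\in J\cup X$.
- If it is referential, $w$ lies strictly after $V$, by (c). If $w\notin J$, the choice of $V$ gives $w\notin D$. Then $w\sqsubset w'$ for some $w'\in\Delta_J\setminus\Delta_K$, and the choice of $V$ gives $w'\in J$. Either way $J$ meets $W$. As $J$ does not cover $W$, we get $w_0\in J\setminus D$.

*Step 3.* The set $\Delta_J\setminus\Delta_K$ is non-empty, since $K\preceq J$ and $K\ne J$. By Step 2 it equals $J\setminus(D\cup K)$. Take a $\sqsubseteq$-maximal $A$ in it. By Step 1, $A\sqsubset A'$ for some $A'\in K$.

We have $A'\in J$. Otherwise Step 2 would give $A'\in\Delta_K\setminus\Delta_J$, and $K\preceq J$ would contradict the maximality of $A$.

Now $A$ contains a null, so it heads no universal clause. If $A$ is the least element of some $W$, then $J$ covers $W$ through $A'$. So $A$ heads no clause of $\Sigma^J$, and $J\setminus\{A\}$ satisfies $\Sigma^J$. This contradicts stability.

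*Solutions are stable.* Let $J$ be a neighborhood solution. If $J\not\subseteq C$, then (5) holds. Universal heads are null-free and the sets $W$ are upward closed, so $J\cap D$ is consistent. But $J\cap D<J$, a contradiction. Hence $J\subseteq C$.

Suppose that $K$ satisfies $\Sigma^J$ and $\Delta_K\subsetneq\Delta_J$. Then $J\cap D\subseteq K\subseteq C$. If $J\subseteq K$, then $K$ meets every $W$ covered by $J$. So $K$ is consistent and $K<J$, which is impossible.

Otherwise, let $V$ be the first component meeting $J\setminus K$, and let $X$ be the part of $J\setminus K$ in $V$. Note that $X\cap D=\emptyset$. Let $Y$ consist of the atoms $w_0$ of those referential clauses $\{A\}\to W$ for which $A\in J$, $J$ covers $W$, and $J\cap W\subseteq X$. Put

$$L=(J\setminus X)\cup Y.$$

By (d), $L\subseteq C$. Each atom of $Y$ lies strictly below an atom of $X$, by the definition of covering. So the maximal atoms of $X$ belong to $\Delta_J\setminus\Delta_L$, while $\Delta_L\setminus\Delta_J\subseteq Y$. This gives $L<J$. It remains to show that $L$ is consistent.

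Let $B\to H$ be a clause of $\Sigma$ with $B\subseteq L$. Since $J$ dominates every atom of $L$, it meets $H$ by (∗). If the predicate of $H$ is outside $V$, then $L$ meets $H$ too.

Suppose that the predicate is in $V$. Each atom of $B$ lies in an earlier component, where $L$ agrees with $J\cap K$, or in $V$. In the latter case $V$ has a cycle, so $Y=\emptyset$ by (c), and $L$ agrees with $J\cap K$ on $V$ as well. Thus $B\subseteq J\cap K$.

If the clause is universal, or referential and not covered by $J$, then $J$ and $K$ both contain the single head atom of its counterpart in $\Sigma^J$. That atom lies in $J\cap K\subseteq L$. If the clause is referential and covered, then either a witness remains in $J\setminus X$ or $w_0\in Y$.

So $L$ is consistent and $L<J$, a contradiction. Hence $J$ is stable. Equation (1) now follows from Lemma 4.1. □
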